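# Price Complexity and Incentive Compatibility in Kernel-Based Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An auction can read VCG payments off one set of prices if those prices clear the market both with all bidders present and with any one bidder removed. We ask how complex a kernel must be to express such prices when item prices already clear each of these markets separately. For $n$ bidders, welfare at most 1, and small error $\epsilon$, we show that the polynomial degree required is

$$D=\Theta\big(\min\{n/\epsilon,\ \sqrt n/\epsilon^{3/2}\}\big).$$

No other kernel does better: as the number of items $m$ grows, the least possible dimension is $\Theta(m^D)$, and infinite-dimensional kernels pay the same amount in squared norm. Up to a constant in the exponent, this is also the complexity required for approximate incentive compatibility. If the prices must clear the market exactly, the dimension is exponential in $m$ even with two bidders.

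## Introduction

Clearing prices show that an allocation is efficient, but they need not reveal the Vickrey-Clarke-Groves (VCG) payments that make truthful bidding optimal. Prices that do both are *universally competitive*: they still clear the market after any one buyer leaves (Mishra and Parkes 2007). Lahaie (2010) proposed to approximate such prices with a kernel method, in which prices are linear in a fixed set of bundle features and a penalty term makes them stable. He bounded the resulting gain from misreporting, suggested searching through kernels of increasing complexity, and called for complexity measures that capture the economic properties of a kernel.

This raises the question of where that search must end. How much of a kernel's complexity is needed for incentives alone? To isolate this, we consider markets in which item prices clear the main economy and each economy with one buyer removed. These include all markets with gross substitutes valuations (Kelso and Crawford 1982). The linear kernel solves each of the $n+1$ allocation problems, so any further complexity is due to the payments.

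Existing results leave a wide range. Mishra (2004) shows that primal-dual VCG auctions for substitutes need nonlinear, personalized prices, without quantifying the nonlinearity. Abernethy, Lahaie, and Telgarsky (2016) study polynomial prices for a single economy. The closest construction is that of Lahaie and Lubin (2025), who obtain universal prices as a lower envelope of the $n+1$ separate prices. In our markets their envelope has $O(n(n+m))$ parameters, but it is not linear in them, so it does not give a kernel of that dimension. It does show that communication bounds, such as those of Nisan and Segal (2006) and Lahaie and Parkes (2008), can only be polynomial here.

We determine the required degree up to a constant factor, in the number of buyers and the error simultaneously. At fixed accuracy it is $\Theta(\sqrt n)$. As the error falls, it grows like $\epsilon^{-3/2}$ until $\epsilon$ reaches $1/n$, and like $\epsilon^{-1}$ afterwards. We then show that this degree governs every kernel. In particular, at a small constant error and with polynomially many items, any kernel needs dimension or norm $2^{\Omega(\sqrt n\log n)}$.

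The upper bound turns ideas from quantum search into prices. The lower bound uses a market in which the departure of each of many buyers makes a different good scarce. The extension to all kernels adapts the pattern matrix method of Sherstov (2011). Our results concern which prices exist, and we make no claim about the cost of finding them.

We begin with the model and the class of auctions. We then prove the two degree bounds, pass to arbitrary kernels, and derive the consequences for incentives. The final section discusses stability and exact clearing.

## The Model

A seller has $m$ indivisible items and faces $n\ge2$ buyers. Bundles are vectors in $X=\{0,1\}^m$. A *market* gives each buyer a nondecreasing valuation $v_i:X\to\mathbb R_+$ with $v_i(0)=0$. An *allocation* is a list $y=(y_1,\dots,y_n)$ of disjoint bundles, and may leave items unsold. Lahaie (2010) presents the single-minded case and notes the extension to general valuations with personalized prices. We work in that extension.

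For $h\in\{0,\dots,n\}$, *economy $h$* consists of the buyers $i\ne h$, so economy 0 contains everyone. Its welfare is $V_h=\max_y\sum_{i\ne h}v_i(y_i)$.

**Prices.** Prices are functions $p_i:X\to\mathbb R$, one per buyer. Their *degree* is the largest degree of any $p_i$ as a multilinear polynomial. Define

$$\pi_i(p)=\max_x\,[v_i(x)-p_i(x)],\qquad \bar\pi_h(p)=\max_y\sum_{i\ne h}p_i(y_i),$$

$$\Gamma_h(p)=\sum_{i\ne h}\pi_i(p)+\bar\pi_h(p)-V_h .$$

The gap $\Gamma_h(p)\ge0$ is the total surplus that the buyers and seller forgo by accepting an efficient allocation of economy $h$. Prices are *competitive* for that economy if $\Gamma_h(p)=0$. They are *$\epsilon$-universal* if $\Gamma_h(p)\le\epsilon$ for all $h=0,\dots,n$.

Adding a constant to $p_i$ changes no gap, which gives a convenient normal form. Call prices $P$ an *$\epsilon$-certificate* if

$$P_i(x)\ge v_i(x)\quad\text{for all } i,x, \tag{1}$$

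$$\sum_{i\ne h}P_i(y_i)\le V_h+\epsilon\quad\text{for all } h \text{ and all allocations } y. \tag{2}$$

Every $\epsilon$-certificate is $\epsilon$-universal. Conversely, if $p$ is $\epsilon$-universal, then $P_i=p_i+\pi_i(p)$ is an $\epsilon$-certificate.

A market is *linear* if $V_0\le1$ and each of its $n+1$ economies has competitive item prices, meaning $p_i(x)=\langle c,x\rangle$ with a vector $c\ge0$ common to all buyers. The vector may differ between economies. In a linear market, every $\epsilon$-certificate with $\epsilon\le1$ satisfies $0\le P_i\le2$.

**Payments.** Fix an efficient allocation $y$. For a buyer $h$, the VCG payment and its estimate from prices, as used by Lahaie (2010), are

$$q_h=V_h-\sum_{i\ne h}v_i(y_i),\qquad r_h=\bar\pi_h(p)-\sum_{i\ne h}p_i(y_i).$$

The following is an approximate form of the characterization of Mishra and Parkes (2007).

**Lemma 1.** *For all prices $p$ and buyers $h$, we have $\Gamma_h(p)-\Gamma_0(p)\le r_h-q_h\le\Gamma_h(p)$.*

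*Proof.* By the definitions,

$$r_h-q_h=\Gamma_h(p)-\sum_{i\ne h}\big[\pi_i(p)-v_i(y_i)+p_i(y_i)\big].$$

Each bracket is nonnegative. Adding the bracket for $h$ and the nonnegative term $\bar\pi_0(p)-\sum_ip_i(y_i)$ to their sum gives $\Gamma_0(p)$. □

## The Auction

**Kernels.** A *price structure* consists of a feature map $\phi$ from bundle-buyer pairs to a Hilbert space of dimension $M$, together with a bound $B$. Either $M$ or $B$ may be infinite. Its prices are

$$p_i(x)=\langle w,\phi(x,i)\rangle,\qquad \|w\|\le B.$$

The structure may depend on $n$, $m$ and $\epsilon$, but not on the bids. With $\kappa=\max_{x,i}\|\phi(x,i)\|$, we define its *size* as

$$K=\min\{M,\ \kappa^2B^2\}.$$

A lower bound on size therefore bounds both dimension and norm. The structure is *$\epsilon$-universal* if it contains $\epsilon$-universal prices for every linear market with $n$ buyers and $m$ items.

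The polynomial kernel of degree $d$ gives each buyer a separate copy of the features $\prod_{j\in A}(1-2x_j)$ for $|A|\le d$. It has $M\le n(m+1)^d$ and $\kappa^2\le(m+1)^d$. By Parseval's identity, $B=2\sqrt n$ suffices to express all prices of degree at most $d$ with values in $[0,2]$.

**Rules.** An *$\epsilon$-auction* over a price structure accepts any reported market and selects an allocation that is efficient for the reports. It charges no buyer more than $\epsilon$ above the reported value of its bundle. When the reported market is linear, it must quote prices from the structure with $\Gamma_0(p)\le\epsilon$ and charge the payments $r$. It may choose these prices in any way.

An auction is *$\epsilon$-incentive compatible* if no buyer can ever gain more than $\epsilon$ by reporting another valuation.

## Incentive Compatibility

Let $D(n,\epsilon)$ be the least $d$ such that every linear market with $n$ buyers, and any number of items, has $\epsilon$-universal prices of degree at most $d$. We will show that it has the order of

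$$\Lambda(n,\epsilon)=\frac{\sqrt{n\cdot\min\{n,1/\epsilon\}}}{\epsilon}.$$

Implicit constants are absolute unless we say otherwise. We use two classical results (see Cheney 1966).

- *Markov's inequality.* If a polynomial of degree $d$ is bounded in absolute value by $G$ on an interval of length $\ell$, its derivative there is bounded by $2d^2G/\ell$.
- *Jackson's theorem.* An even, $2\pi$-periodic function with Lipschitz constant $\ell$ is uniformly within $O(\ell/d)$ of a polynomial of degree $d$ in $\cos\theta$.

### Polynomial Prices

Our plan is to approximate the lower envelope of Lahaie and Lubin (2025) from above. We first need a polynomial that detects a large coordinate, even when other coordinates take intermediate values. The next proof is a polynomial version of the search algorithm of Høyer, Mosca, and de Wolf (2003).

For $0<\eta\le1/4$, let $A_\eta:[0,1]\to[0,1]$ be a polynomial of degree $O(\log(1/\eta))$ that is at most $\eta$ on $[0,1/3]$ and at least $1-\eta$ on $[2/3,1]$. The probability of a majority of heads in $O(\log(1/\eta))$ tosses of a coin with bias $z$ is such a polynomial.

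**Lemma 2.** *There is a polynomial $U:[0,1]^k\to[0,1]$ of degree $O(\sqrt k)$ such that $U(z)\le1/3$ if all $z_j\le1/3$, and $U(z)\ge2/3$ if some $z_j\ge2/3$.*

*Proof.* Let $T=\lceil\log_9k\rceil$ and $\eta_t=1000^{-(t+1)}$. Define

$$a_j^{(0)}=\frac{A_{\eta_0}(z_j)}k,\qquad S_t=\sum_ja_j^{(t)},\qquad a_j^{(t+1)}=a_j^{(t)}(3-4S_t)^2A_{\eta_{t+1}}(z_j).$$

The map $S\mapsto S(3-4S)^2$ sends $\sin^2\theta$ to $\sin^23\theta$, so every $S_t$ lies in $[0,1]$. The degrees obey $d_{t+1}\le3d_t+O(t+1)$, so $d_t=O(3^t)$. Hence

$$U=1-\prod_{t=0}^T(1-S_t)^{20}$$

takes values in $[0,1]$ and has degree $O(\sqrt k)$.

If all $z_j\le1/3$, then $S_t\le9^t\eta_t$, and $U\le20\sum_tS_t\le20/991$.

Suppose some $z_j\ge2/3$. If $\sum_{t\le T}S_t<1/10$, then

$$S_T\ge a_j^{(T)}\ge\frac{9^T}k\prod_{t<T}\Big(1-\frac{4S_t}3\Big)^2\prod_{t\le T}(1-\eta_t)\ge1-\frac8{30}-\frac1{999},$$

a contradiction. Thus $\sum_{t\le T}S_t\ge1/10$, and $U\ge1-e^{-2}>2/3$. □

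We next approximate a minimum. The errors of $n$ buyers will be added together, but a uniform error of $\eta/n$ would cost too much degree. We therefore allow a relative error as well. Related ideas appear in the quantum proof of Jackson's theorem by Drucker and de Wolf (2011), and in the minimum-finding algorithm of Bae (2026), which also avoids a logarithmic loss.

**Lemma 3.** *For $0<\eta\le1$ there is a polynomial $Q$ of degree $O(\sqrt{kn}/\eta)$ such that, on $[0,1]^k$,*

$$\min_jz_j\le Q(z)\le(1+\eta)\min_jz_j+\eta/n .$$

*Proof.* For $0\le a<b\le1$ there is a polynomial $H_{a,b}:[0,1]\to[0,1]$ of degree $O(1/(b-a))$ that is at least $2/3$ when $\sqrt z\le a$ and at most $1/3$ when $\sqrt z\ge b$. To see this, let $\psi$ equal $5/6$ up to $a$, equal $1/6$ from $b$ on, and be linear in between. Apply Jackson's theorem to $\psi(|\sin(\theta/2)|)$ with error $1/6$, and substitute $\cos\theta=1-2z$.

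Put $\rho=\min_j\sqrt{z_j}$ and consider a random search with $T$ steps, starting from $I_0=[0,1]$. At step $t<T$, let $a<b$ trisect $I_t$. With probability

$$A_{4^{t-T}}\big(U(H_{a,b}(z_1),\dots,H_{a,b}(z_k))\big),$$

let $I_{t+1}$ be the left two thirds of $I_t$. Otherwise let it be the right two thirds. Output the left endpoint $\hat\rho$ of $I_T$, an interval of length $\Delta=(2/3)^T$.

The probability of each search path is a polynomial in $z$ of degree

$$\sum_{t<T}O\big((T-t)\sqrt k\,(3/2)^t\big)=O(\sqrt k/\Delta).$$

So $Q_0(z)=\mathbb E\,\hat\rho^2$ is also a polynomial of degree $O(\sqrt k/\Delta)$.

Suppose $\rho\in I_t$. If $\rho\in[a,b]$, both choices retain it. Otherwise Lemma 2 shows that it is lost with probability at most $4^{t-T}$. If it is lost at step $t$, then $|\hat\rho-\rho|\le(2/3)^t$. Therefore

$$\mathbb E(\hat\rho-\rho)^2\le\Delta^2\Big(1+\sum_{\ell\ge1}(9/16)^\ell\Big)\le3\Delta^2,$$

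and the triangle inequality in $L_2$ gives $|\sqrt{Q_0}-\rho|\le\sqrt3\,\Delta$. With $\gamma=\eta/3$, it follows that

$$\rho^2\le(1+\gamma)Q_0+6\Delta^2/\gamma,\qquad Q_0\le(1+\gamma)\rho^2+6\Delta^2/\gamma .$$

Thus $Q=(1+\gamma)Q_0+6\Delta^2/\gamma$ satisfies $\rho^2\le Q\le(1+\eta)\rho^2+54\Delta^2/\eta$. Take the least $T$ with $\Delta\le\eta/(8\sqrt n)$. □

**Proposition 1.** *For $0<\epsilon\le1$, we have $D(n,\epsilon)=O(\Lambda(n,\epsilon))$.*

*Proof.* Let $p^h$ be competitive item prices for economy $h$, and put $P_i^h=p_i^h+\pi_i(p^h)$ for $i\ne h$. These affine functions satisfy $P_i^h\ge v_i$ and $\sum_{i\ne h}P_i^h(y_i)\le V_h$ for every allocation. In particular, they take values in $[0,1]$.

Only some economies need attention. Let

$$E=\{0\}\cup\{h:V_h<V_0-\epsilon/2\}.$$

For an efficient $y$ and any buyer $h$ we have $V_0-V_h\le v_h(y_h)$, and these values sum to at most 1. Hence $|E|\le1+\min\{n,2/\epsilon\}$.

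Obtain $P_i$ by applying Lemma 3, with $\eta=\epsilon/4$, to the functions $P_i^h$ for $h\in E\setminus\{i\}$. Its degree is $O(\Lambda)$, and (1) holds. For $h\in E$ and any allocation $y$,

$$\sum_{i\ne h}P_i(y_i)\le(1+\eta)V_h+\eta\le V_h+\epsilon/2 .$$

For $h\notin E$, the nonnegativity of $P_h$ gives

$$\sum_{i\ne h}P_i(y_i)\le\sum_iP_i(y_i)\le V_0+\epsilon/2\le V_h+\epsilon .$$

This proves (2). □

The same proof applies if the separate economies have competitive prices of degree $d_0$. It then gives $\epsilon$-universal prices of degree $O(d_0\Lambda)$.

### Hard Markets

Universal prices need not resemble the lower envelope, so a lower bound must use (1) and (2) alone. We will show that these constraints force a polynomial to grow at most linearly away from a point while bending sharply near it. The next lemma limits how sharply it can bend.

**Lemma 4.** *Let $L$ and $1/\beta$ be positive integers and let $0<\delta\le1$. Let $g$ be a real polynomial of degree at most $d$, where $8d^2\beta\le\delta$. Suppose $|g(t)|\le\delta+|t|$ at all multiples $t$ of $\beta$ in $[-1,L]$. Then for complex $|\zeta|\le1/2$,*

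$$|g(\zeta)|\le24(\delta+|\zeta|)\exp\big(4d|\zeta|/\sqrt L\big).$$

*Proof.* Let $G$ be the maximum of $|g|$ on $[-1,L]$. Markov's inequality gives $G\le L+1+\beta d^2G$, so $G\le2(L+1)$ and $|g'|\le4d^2$ on this interval. Rounding $t$ toward zero shows that $|g(t)|\le2(\delta+|t|)$ on all of $[-1,L]$.

Put $a=\sqrt{L+1}$ and $\theta=\arcsin(1/a)$, and define

$$\tau(s)=a^2\sin^2(\theta+s/a)-1=a^2\sin(s/a)\sin(2\theta+s/a).$$

For real $s$ we have $\tau(s)\in[-1,L]$ and $|\tau(s)|\le|s|(2+|s|)$. Hence

$$|g(\tau(s))|\le2(\delta+|s|)(2+|s|)\le4\,|s+\mathrm i\delta|\,|s+2\mathrm i| .$$

The function $g\circ\tau$ is a finite combination of exponentials $e^{\mathrm i\nu s}$ with real $|\nu|\le\omega:=2d/a$. So

$$\frac{e^{\mathrm i\omega s}\,g(\tau(s))}{(s+\mathrm i\delta)(s+2\mathrm i)}$$

is analytic on the closed upper half-plane and tends to zero at infinity there. By the maximum principle, its modulus is at most 4. Using conjugation for the lower half-plane, we get

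$$|g(\tau(s))|\le4(\delta+|s|)(2+|s|)e^{\omega|s|}\qquad\text{for all } s\in\mathbb C. \tag{3}$$

Finally, the function

$$s(\zeta)=\int_0^\zeta\frac{a\,dt}{2\sqrt{(1+t)(L-t)}}$$

is analytic on $|\zeta|<1$. It satisfies $\tau(s(\zeta))=\zeta$ for real $\zeta$, and hence throughout this disc. For $|t|\le1/2$ we have $|1+t|\,|L-t|\ge a^2/8$. Thus $|s(\zeta)|\le2|\zeta|\le1$ when $|\zeta|\le1/2$, and substituting in (3) proves the claim. □

**Proposition 2.** *There is a constant $c>0$ with the following property. For all $n\ge2$ and $0<\epsilon\le1/32000$, some linear market with $n$ buyers and $(n/\epsilon)^{O(1)}$ items has no $\epsilon$-certificate of degree less than $c\Lambda(n,\epsilon)$.*

*Proof.* By increasing $\epsilon$ slightly, we may assume that $1/\epsilon$ is an integer. Put $\delta=8\epsilon$.

*The markets.* We use two markets, each with parameters $s$ and $k$. Each has $k$ groups of $N=2sk\lceil\Lambda\rceil^2/\epsilon$ items. Write $z_j$ for the fraction of group $j$ that a bundle contains.

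In **Market I**, $k=1$ and $s=n-1$. The first $s$ buyers have value $\min\{z_1,1/(2s)\}$, and buyer $n$ has value $z_1$. When buyer $n$ is present, a price of $1/N$ per item supports giving it everything, for welfare 1. When it is absent, zero prices are competitive and the welfare is $1/2$.

In **Market II**, $s=\lfloor n/4\rfloor$ and $k=\lfloor\min\{n,1/\epsilon\}/4\rfloor$. We use it only when $k$ is large. Each group $j$ has one associated extra item, its *key*. The buyers are as follows.

- The first $2s$ buyers are *producers*, with value $\frac12\min\{1/(2s),z_1,\dots,z_k\}$.
- For each $j$, an *incumbent* values key $j$ at $1/(2k)$ and wants nothing else.
- For each $j$, an *entrant* has value $\frac12\min\{z_j,1/k\}$ if it holds key $j$, and zero otherwise.
- Any remaining buyers have value zero.

When all incumbents are present, price the keys at $1/(2k)$ and all other items at zero. This supports giving each incumbent its key and each producer a fraction $1/(2s)$ of every group. In particular, $V_0=1$.

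When incumbent $j$ is absent, lower the price of key $j$ to zero and raise the price of each item in group $j$ to $1/(2N)$. Entrant $j$ takes the key and a fraction $1/k$ of that group, and the producers share the rest of the group equally. All other assignments stay the same. Every buyer gets its maximum surplus, which is zero, and all items with positive price are sold. So the prices are competitive, and the welfare is $1-1/(2k)$.

Both markets are therefore linear.

*Averaging.* In either market, let $P$ be an $\epsilon$-certificate of degree $d\le\Lambda$. Let $\bar P_i(z)$ be the average of $P_i$ over the bundles that have group fractions $z$ and no keys. A monomial in $\ell$ items of group $j$ averages to $\binom{Nz_j}{\ell}/\binom N\ell$, independently across groups. So $\bar P_i$ is a polynomial of total degree at most $d$.

Take any allocation in which the first $s$ buyers hold no keys, and permute each group at random. Averaging (2) and using (1) shows that (2) remains true with $\bar P_i$ in place of $P_i$ for $i\le s$, and with $v_i$ in place of $P_i$ for the other buyers.

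Let $\alpha=1/2$ in Market I and $\alpha=1/4$ in Market II. Define

$$f(\xi)=\sum_{i\le s}\bar P_i\Big(\frac{1+\xi_1}{2s},\dots,\frac{1+\xi_k}{2s}\Big)-\alpha .$$

Put $L=2s-1$ and $\beta=2s/N$. The argument corresponds to actual bundles whenever every $\xi_j$ is a multiple of $\beta$ in $[-1,L]$. Both $1$ and $\delta$ are multiples of $\beta$, and $8d^2\beta\le\delta$.

We claim that for all $u\in\{0,1\}^k$ and all multiples $t$ of $\beta$ in $[-1,L]$,

$$f(0)\ge0,\qquad |f(tu)|\le4(\delta+|t|). \tag{4}$$

From (1) we get $f(tu)\ge\alpha\min\{0,t\}$, which gives the lower bounds.

For the upper bound when $|t|\le1$, note that the first $s$ buyers leave at least a fraction $(1-|t|)/2$ of every group. In Market I, give this fraction to buyer $n$. In Market II, share it among the other $s$ producers and give the incumbents their keys. In both cases, (2) for economy 0 yields $f(tu)\le\epsilon+\alpha|t|$.

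When $t\ge1$, any $b=\lfloor2s/(1+t)\rfloor$ of the first $s$ buyers can receive their bundles at once, so their $\bar P_i$ sum to at most 2. Here $1\le b\le s$ and $b\ge s/(1+t)$. Averaging over the choice of these buyers gives $f(tu)\le2s/b\le4t$. This proves (4).

Now let $F(u)=f(-\delta u)/\delta$, let $F_\ell$ be its homogeneous part of degree $\ell$, and put

$$\sigma=d\delta/\sqrt L .$$

Apply Lemma 4 to $g(t)=f(tu)/4$, and then apply Cauchy's estimate to $\zeta\mapsto F(\zeta u)$ on the circle $|\zeta|=R$. Since $\delta\le1/4000$, we obtain

$$|F_\ell(u)|\le96(1+R)e^{4\sigma R}R^{-\ell}\qquad\text{for } u\in\{0,1\}^k,\ 0<R\le2000. \tag{5}$$

*The bound in Market I.* Constraint (2) for economy $n$ gives $f(\delta)\le\epsilon$. Constraint (2) for economy 0, with buyer $n$ holding a fraction $(1+\delta)/2$, gives $f(-\delta)\le\epsilon-\delta/2$. Thus $F(1)+F(-1)-2F(0)\le-1/4$. By (5) with $R=2000$,

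$$\frac14\le2\sum_{\ell\ge1}|F_{2\ell}(1)|\le\frac{192\,e^{8000\sigma}}{1999}.$$

So $e^{8000\sigma}>2$, and $d=\Omega(\sqrt n/\epsilon)$.

*The bound in Market II.* Remove incumbent $j$. Let the first $s$ producers each give up a fraction $\delta/(2s)$ of group $j$, and pass these items and key $j$ to entrant $j$. Everyone else keeps their bundle from economy 0. Since $\delta/2\le1/k$, the entrant's value is $\delta/4$. With $e_j$ the $j$th unit vector, (2) gives

$$f(-\delta e_j)+\frac14+\frac14+\frac\delta4+\frac{k-1}{2k}\le1-\frac1{2k}+\epsilon .$$

Hence $F(e_j)\le-1/8$ for every $j$. By (4), we also have $F(0)\ge0$ and $|F|\le8$ on $\{0,1\}^k$.

Truncate $F$ at degree $J=\lceil12\sigma\rceil+13$. This leaves $F(0)$ unchanged. By (5) with $R=2$, it changes the other values on $\{0,1\}^k$ by at most $288\,e^{8\sigma}2^{-J}<1/16$.

We finish with the argument of Nisan and Szegedy (1994). Averaging the truncated polynomial over points of equal Hamming weight gives a univariate polynomial $\psi$ of degree at most $J$. It satisfies $|\psi|\le9$ on $\{0,\dots,k\}$ and $\psi(0)-\psi(1)\ge1/16$. Let $\mu\ge1/16$ be the maximum of $|\psi'|$ on $[0,k]$. Then $|\psi|\le9+\mu/2$ on this interval, and Markov's inequality gives

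$$J^2\ge\frac{k\mu}{18+\mu}\ge\frac k{289}.$$

So $12\sigma+14\ge\sqrt k/17$. If $k\ge476^2$, this gives $\sigma\ge\sqrt k/408$, and therefore $d=\Omega(\sqrt{nk}/\epsilon)=\Omega(\Lambda)$. Otherwise $\min\{n,1/\epsilon\}$ is bounded by a constant, and Market I gives $d=\Omega(\Lambda)$. □

### Arbitrary Kernels

To handle other kernels, we hide a hard market among worthless items. This is the idea of pattern matrices (Sherstov 2011), and it has been used for linear programming relaxations (Chan et al. 2016) and for kernels in learning theory (Gollakota, Karmalkar, and Klivans 2020). In our setting the averaging must preserve (2), which couples the prices of all buyers.

**Proposition 3.** *Let $0<\epsilon\le1$ and $\gamma>0$, and let $d\ge1$ be an integer. Suppose a linear market with $n$ buyers and $m_0$ items has no $(\epsilon+\gamma)$-certificate of degree less than $d$. If $b=\lfloor m/m_0\rfloor\ge4nm_0^2$, then every $\epsilon$-universal price structure on $m$ items has size*

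$$K\ge\frac{\gamma^2}{128n^2}\Big(\frac b{nm_0^2}\Big)^d .$$

*Proof.* Form $m_0$ disjoint blocks of $b$ items, and let $S$ select one item uniformly and independently from each block. Place the given market on $S$ and make all other items worthless. The result is a linear market with the same values $V_h$. It therefore has an $\epsilon$-certificate $P^S$ that agrees, up to a constant for each buyer, with prices in the structure.

Let $x$ be a random bundle containing each item independently with probability $1/n$. For $z\in\{0,1\}^{m_0}$, define

$$F_i(z)=\mathbb E_S\,\mathbb E_x\big[P_i^S(x)\mid x_S=z\big].$$

These prices are an $\epsilon$-certificate for the original market. Condition (1) is immediate. For (2), place a given allocation on $S$ and assign every other item to an independent, uniformly random buyer. This produces an allocation in which each bundle has the conditional distribution above, so we may average (2).

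The functions $\chi_A(x)=\prod_{j\in A}(nx_j-1)/\sqrt{n-1}$ form an orthonormal basis under the distribution of $x$, and $|\chi_A|\le n^{|A|/2}$. Use hats for coefficients in this basis and in its analogue on $m_0$ items. For a set $T$ of blocks, let $S_T$ be the items selected from them. Then

$$\hat F_i(T)=\mathbb E_S\,\hat P_i^S(S_T).$$

Fix $i$. We claim there are numbers $c_A$, independent of $S$, such that $|\hat P_i^S(A)|\le c_A$ for all $A\ne\emptyset$ and $\sum_Ac_A^2\le8K$.

- If $K=M$, let $\Pi$ be the orthogonal projection onto the span of the constant function and the coordinates of $\phi(\cdot,i)$. This span contains $P_i^S$, and $\|P_i^S\|_2\le2$. So we may take $c_A=2\|\Pi\chi_A\|_2$, which gives $\sum_Ac_A^2=4\operatorname{tr}\Pi\le4(M+1)\le8M$.
- If $K=\kappa^2B^2$, take $c_A=B\,\|\mathbb E_x[\chi_A(x)\phi(x,i)]\|$. Parseval's identity gives $\sum_Ac_A^2\le\kappa^2B^2$.

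Since $S_T$ is uniform over $b^{|T|}$ sets, the Cauchy-Schwarz inequality yields $|\hat F_i(T)|\le\sqrt{8K/b^{|T|}}$ for $T\ne\emptyset$. The terms of $F_i$ with $|T|\ge d$ therefore sum, at every point, to at most

$$\sqrt{8K}\sum_{t\ge d}\big(m_0\sqrt{n/b}\big)^t\le2\sqrt{8K}\,\big(m_0\sqrt{n/b}\big)^d=:\tau$$

in absolute value. Deleting these terms and adding $\tau$ to each $F_i$ gives an $(\epsilon+2n\tau)$-certificate of degree less than $d$. Hence $2n\tau>\gamma$, which rearranges to the stated bound. □

### VCG Payments

Up to constant factors in the error, universal prices are both sufficient and necessary for incentive compatibility.

**Proposition 4.** *Every $\epsilon$-universal price structure admits a $2\epsilon$-incentive compatible $\epsilon$-auction. Conversely, a price structure that admits such an auction is $4\epsilon$-universal.*

*Proof.* For the first claim, quote $\epsilon$-universal prices and charge $r$ when the reports form a linear market, and charge $q$ otherwise. By Lemma 1, every payment is within $\epsilon$ of the VCG payment. VCG payments never exceed reported values and are incentive compatible. So this is an $\epsilon$-auction in which a misreport gains at most $2\epsilon$.

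For the converse, consider truthful reports in a linear market, with allocation $y$ and prices $p$. Fix a buyer $h$. If $y_h$ is empty, then $q_h=0$ and $r_h\le\epsilon$.

Otherwise, let $h$ report that it is single-minded, with value $q_h+\eta$ for $y_h$, where $\eta>0$. The allocation $y$ now has reported welfare $V_h+\eta$. Hence every efficient allocation gives $h$ a superset of $y_h$, for which it pays at most $q_h+\eta+\epsilon$. Incentive compatibility implies $r_h\le q_h+\eta+3\epsilon$.

Letting $\eta\to0$, we have $r_h-q_h\le3\epsilon$ in both cases. Since $\Gamma_0(p)\le\epsilon$, Lemma 1 gives $\Gamma_h(p)\le4\epsilon$. □

We can now state the main result.

**Theorem 1.** *There is a constant $C$ such that the following hold for all $n\ge2$ and $0<\epsilon\le10^{-6}$.*

*(a) The degree required for $\epsilon$-universal prices in linear markets is*

$$D=D(n,\epsilon)=\Theta\big(\min\{n/\epsilon,\ \sqrt n/\epsilon^{3/2}\}\big).$$

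*(b) As $m\to\infty$, the least size of an $\epsilon$-universal price structure is $\Theta(m^D)$, with constants depending on $n$ and $\epsilon$. The polynomial kernel attains this order in both dimension and squared norm $\kappa^2B^2$.*

*(c) For every $m\ge(n/\epsilon)^C$, the least size of a price structure that admits a $2\epsilon$-incentive compatible $\epsilon$-auction is $m^{\Theta(D)}$.*

*Proof.* Part (a) combines Propositions 1 and 2. The polynomial kernel of degree $D$ with $B=2\sqrt n$ is $\epsilon$-universal. This gives the upper bound in (b), and, with Proposition 4, the upper bound in (c).

For the lower bound in (b), take a linear market with no $\epsilon$-certificate of degree less than $D$. The least error among its certificates of degree less than $D$ is the minimum of a feasible, bounded linear program. This minimum is attained, so it exceeds $\epsilon+\gamma$ for some $\gamma>0$. Apply Proposition 3 with $d=D$.

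For the lower bound in (c), the structure is $4\epsilon$-universal by Proposition 4. Take the market of Proposition 2 for error $8\epsilon$, and apply Proposition 3 with error $4\epsilon$, $\gamma=4\epsilon$, and $d=\lceil c\Lambda(n,8\epsilon)\rceil$. Since $m_0=(n/\epsilon)^{O(1)}$, a large enough $C$ ensures that $b/(nm_0^2)\ge m^{3/4}\ge4$ and $\gamma^2/(128n^2)\ge m^{-1/4}$. Thus $K\ge m^{d/2}$, and $d=\Omega(D)$. □

## Discussion

Theorem 1 limits what stability can achieve. The penalized pricing problem of Lahaie (2010) minimizes $\sum_i\pi_i+\bar\pi_0+\frac\lambda2\|w\|^2$. In a linear market, comparison with $w=0$ shows that its solution has $\|w\|^2\le2n/\lambda$. Its prices therefore lie in a structure of size at most $2nκ^2/\lambda$.

This is essentially his incentive bound $2(n-1)\kappa^2/\lambda$. If the penalized prices are $\epsilon$-universal in all linear markets, then in the range of Theorem 1(c) that bound must be $m^{\Omega(D)}$, although no valuation exceeds 1. His theorem presupposes that the penalized prices support the efficient allocations. No fixed kernel and penalty can meet this premise in all linear markets while keeping the bound small.

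The tolerance for approximate clearing, on the other hand, is essential. In a linear market, any competitive prices have $\Gamma_h\le V_0-V_h\le1$. Improving on this trivial bound by a constant, while still clearing exactly, takes exponential dimension.

**Proposition 5.** *Fix $0<\alpha<1$. Suppose that for every linear market with two buyers and $m$ items, a price structure contains prices with $\Gamma_0=0$ and $\Gamma_1<1-\alpha$. Then $M\ge2^{\Omega(m)}$ as $m\to\infty$, with a constant depending on $\alpha$.*

*Proof.* Let $s=\lfloor\alpha m/2\rfloor$. By Hoeffding's inequality, a random set of $s$ items meets a given one in more than $\alpha s$ items with probability $2^{-\Omega(m)}$. We can therefore greedily choose $2^{\Omega(m)}$ sets of size $s$ whose pairwise intersections have size at most $\alpha s$.

For each chosen set $S$, consider the valuations

$$v_1^S(x)=|x\cap S|/s,\qquad v_2^S(x)=\min\{|x\cap S|,\lfloor\alpha s\rfloor\}/s .$$

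This market is linear, as Market I is, and has $V_0=1$ and $V_1\le\alpha$. Put the assumed prices in the form $P_i^S=p_i+\pi_i(p)$.

Since $\Gamma_0=0$, giving buyer 1 the complement of buyer 2's bundle shows that $v_2^S\le P_2^S\le v_1^S$. So $v_1^S-P_2^S$ vanishes at every other chosen set. At $S$ it is positive, because $P_2^S(S)\le V_1+\Gamma_1<1$. These $2^{\Omega(m)}$ functions are thus linearly independent, and they lie in a space of dimension at most $M+m+1$. □

The valuations in Proposition 5 and in Market I are gross substitutes, and they remain so when worthless items are added. For substitutes, the required degree is therefore $\Theta(\sqrt n)$ at fixed small $\epsilon$ and $\Theta(1/\epsilon)$ at fixed $n$, with the corresponding bounds for all kernels. Market II, which gives the exponent $3/2$, uses complementarities. We do not know whether degree $O(\sqrt n/\epsilon)$ always suffices for substitutes.

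Finally, our lower bounds on size rely on the features being fixed before the bids are seen. The lower envelope has polynomially many parameters in the same markets. This gives a reason to let an auction choose its price features from the bids, even in markets that item prices can clear.
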